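# ON THE PRICE OF RECURSION IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A density $f$ on $\mathbb R^d$ is estimated from independent observations by the recursive rule $f_n(x)=n^{-1}\sum_{i\le n}h_i^{-d}K((x-X_i)/h_i)$. We compare its expected $L_1$ error with that of the Parzen–Rosenblatt estimate which has the same kernel and the best bandwidth for each $n$. All bandwidths are nonrandom and may depend on $f$. No smoothness is assumed.

For every density, a single sequence $\{h_n\}$ keeps the ratio of the two errors at or below 12 for all $n$. If $f$ has a moment of order greater than $d$, and $K$ is bounded and $O(|x|^{-d-\epsilon})$, the limit superior of the ratio can be held to $C=1.2907\ldots$, the root above 1 of $4C(C-1)(C^2-1)=1$. Over this class of densities and signed kernels, $C$ is the best constant in every dimension.

## 1. Introduction.

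Suppose that $X_1,X_2,\ldots$ are independent with density $f$ on $\mathbb R^d$. A *kernel* is an integrable function $K$, not necessarily nonnegative, with $\int K=1$. Put $K_h(x)=h^{-d}K(x/h)$. The estimate of Wolverton and Wagner [14] and Yamato [15] is

$$f_n(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-X_i),\tag{1}$$

and the Parzen–Rosenblatt estimate is

$$g_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{2}$$

With (2), all observations can be smoothed anew when $n$ grows. With (1), each observation keeps the bandwidth it received on arrival. Devroye [2] proved that this restriction does not endanger consistency: for suitable $K$ and $\{h_n\}$, (1) converges in $L_1$ whatever the density. It remains to ask, in comparable generality, how much accuracy is lost. Writing $\|\cdot\|$ for the $L_1$ norm, let

$$J_n=E\|f_n-f\|,\qquad R(n,h)=E\|g_{n,h}-f\|,\qquad R_n=\inf_{h>0}R(n,h).$$

For one given $n$ nothing is lost, since we may take $h_1=\cdots=h_n$. The difficulty is that a single sequence has to serve for all $n$.

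The earlier comparisons known to us concern smooth densities and regularly varying bandwidths, for which bias and variance can be expanded. See Wegman and Davies [13], Hall and Patil [6], and Mokkadem, Pelletier and Slaoui [11]. The loss is then small. For $d=1$, a second order kernel and $h_n=cn^{-1/5}$, it is about 6 per cent of the mean integrated square error. Comte and Marie [1] treat the choice of $\{h_n\}$ from the data under square loss. For a general density, however, the bias has no expansion and need not be monotone in $h$, and the best bandwidth can jump by arbitrarily large factors.

We begin with two short comparisons that hold for all densities, one pointwise and one in $L_1$. The main result (Theorems 3 and 4) is that, in every dimension,

$$\sup_{f,K}\ \inf_{\{h_n\}}\ \limsup_{n\to\infty}\frac{J_n}{R_n}=C=1.29077\ldots,\tag{3}$$

where $C$ is the only root above 1 of

$$4C(C-1)(C^2-1)=1.\tag{4}$$

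The supremum is over all densities and kernels that satisfy the tail condition A below. In Section 3 we show what happens when the best bandwidths for (2) are simply used in (1). Under the same condition, and if no bandwidth is unbiased, the exact constant becomes $\sqrt2$.

These results concern what the two estimates can achieve. The bandwidths, like those defining $R_n$, depend on $f$, and their selection from the data is not considered.

Several ideas are borrowed. The normal approximation to the $L_1$ error follows Devroye and Györfi [4] and Hall and Wand [7], and the kernel in the extremal example is a superkernel of the kind studied in [3]. Deciding when to reduce the bandwidth resembles the rent-or-buy problems of on-line computation [9], [10], with bias as the rent and noise as the purchase. The telescoping in Theorems 1 and 5 is the "be the leader" argument of [8].

## 2. Main Results.

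At a fixed point and under square loss, recursion wastes at most half of the sample.

**THEOREM 1.** *Let $f$ be any density, let $K$ be a bounded kernel, and fix $x$. If $h_i$ minimizes $E(g_{i,h}(x)-f(x))^2$ for each $i$, then for all $n$,*

$$E(f_{2n}(x)-f(x))^2\le\min_hE(g_{n,h}(x)-f(x))^2.$$

*Proof of Theorem 1.* Let $\beta_i$ and $V_i$ be the squared bias and the variance of $K_{h_i}(x-X_1)$. Put $\phi(i)=i\beta_i+V_i$ and $\phi(0)=0$. By optimality, $\phi(j)\le j\beta_i+V_i$ for all $i,j$. Taking $j=i-1$ gives $\beta_i\le\phi(i)-\phi(i-1)$, so that $\beta_1+\cdots+\beta_j\le\phi(j)$. By the Cauchy–Schwarz inequality,

$$4n^2E(f_{2n}(x)-f(x))^2\le\sum_{i\le2n}\big(\phi(i)+(2n-i)\beta_i\big)\le\phi(2n)+2\sum_{j<2n}\phi(j).$$

Since $\phi(j)\le j\beta_n+V_n$, the right side is at most $4n^2\beta_n+4nV_n$. ∎

In $L_1$, the recursive estimate can always match the best rate of (2).

**THEOREM 2.** *For every density $f$ and every kernel $K$ there is a sequence $\{h_n\}$ such that $J_n\le12R_n$ for all $n$.*

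*Proof of Theorem 2.* Here and below, $b_h=K_h*f-f$. Fix $h$, and put $S_m=m(g_{m,h}-f)$ and $r(m)=E\|S_m\|$. For $m\le n$, Jensen's inequality gives $n\|b_h\|\le r(n)$ and $E\|S_m+(n-m)b_h\|\le r(n)$. Hence

$$r(m)\le2r(n).\tag{5}$$

Let $S'_m$ come from an independent sample, and let $km\le n$. Khintchine's inequality, $E|\sum\pm a_j|\ge(\frac12\sum a_j^2)^{1/2}$ [12], applied at each $x$ to $k$ blocks of length $m$, yields

$$2r(n)\ge E\|S_{km}-S'_{km}\|\ge\sqrt{k/2}\;E\|S_m-S'_m\|\ge\sqrt{k/2}\,\big(r(m)-m\|b_h\|\big).$$

Thus

$$r(m)\le\big(1/k+\sqrt{8/k}\big)\,r(n).\tag{6}$$

The function $R(1,h)$ is positive and continuous, and its lower limits at $0$ and $\infty$ are at least 1 by Fatou's lemma. So $R_n>0$ for all $n$, by (5).

For $2^j\le i<2^{j+1}$ use a common bandwidth $h$ with $R(2^j,h)\le1.01R_{2^j}$. Apply (6) to the complete blocks and (5) twice to the last block. This gives

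$$nJ_n\le1.01\Big(4+\sum_{l\ge1}\big(2^{-l}+\sqrt8\,2^{-l/2}\big)\Big)nR_n\le12\,nR_n.\qquad∎$$

The exact constant will be found under an assumption on the tails.

**Condition A.** *Both of the following hold:*

*(i) $\sum_Q(\int_Qf)^{1/2}<\infty$, where $Q$ runs over the unit cubes of the integer lattice;*

*(ii) $|K(x)|\le c(1+|x|)^{-d-\epsilon}$ for some $c,\epsilon>0$.*

By the Cauchy–Schwarz inequality, (i) holds if $E|X_1|^p<\infty$ for some $p>d$. The density may be unbounded and nowhere continuous.

**THEOREM 3.** *Under Condition A there is a sequence $\{h_n\}$ such that $\limsup J_n/R_n\le C$.*

We need some notation. From now on $c$ denotes constants that may change from line to line. Let $N$ be a standard normal random variable, and put

$$\psi=\sqrt{\frac\pi2}\,\frac{\sqrt f}{\int\sqrt f},\qquad\sigma_h=\sqrt{\frac2\pi}\,\|K\|_2\,h^{-d/2}\int\sqrt f,\qquad\Psi(v,\sigma)=E\|v+\sigma N\psi\|.$$

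Then $\Psi$ is a seminorm on $L_1\times\mathbb R$. It is even in $\sigma$, hence nondecreasing for $\sigma\ge0$, and there $\Psi(v,\sigma)\ge\Psi(0,\sigma)=\sigma$. Lemma 1 (see Appendix) gives conditions under which $nJ_n$ is close to $\Psi(\sum b_{h_i},(\sum\sigma_{h_i}^2)^{1/2})$. In particular, $\Psi(b_h,\sigma_h/y)$ approximates the error of (2) at sample size $y^2$. The part of it that is due to bias is

$$\gamma_h(y)=\Psi\Big(b_h,\frac{\sigma_h}y\Big)-\frac{\sigma_h}y=\int\!\!\int_0^1|b_h(x)|\,P\{\sigma_h\psi(x)|N|\le sy|b_h(x)|\}\,ds\,dx.$$

This formula shows that $\gamma_h$ is nonnegative, nondecreasing and concave on $(0,\infty)$. It is also continuously differentiable, being the mean over $(0,y)$ of a bounded continuous function. Its tangent at $y$ therefore satisfies

$$\gamma_h(s)\le B+Hs\quad(s>0),\qquad\gamma_h(y)=B+Hy,\qquad B,H\ge0.\tag{7}$$

Take bandwidths $h_i$ and numbers $y_i>0$, $i\le n$. Write $\sigma_i=\sigma_{h_i}$, let $B_i,H_i$ describe the tangent to $\gamma_{h_i}$ at $y_i$, and set

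$$\Sigma^2=\sum\sigma_i^2,\qquad I=\sum\frac{\sigma_i}{2y_i},\qquad F=\sum\tfrac32H_iy_i,\qquad D=F+\sum B_i.\tag{8}$$

For any $s_i>0$, monotonicity and the triangle inequality give

$$\Psi\Big(\sum b_{h_i},\Sigma\Big)\le\sum\Psi(b_{h_i},\sigma_i/s_i)+\Big(\Sigma-\sum\sigma_i/s_i\Big)_+.$$

Taking $s_i=\frac32\lambda y_i$ and using (7), we find that for every $\lambda>0$,

$$\Psi\Big(\sum b_{h_i},\Sigma\Big)\le\max\Big(\Sigma,\frac{4I}{3\lambda}\Big)+D+(\lambda-1)F.\tag{9}$$

*Proof of Theorem 3.* If $b_h=0$ for some $h$, a constant sequence will do, by Lemma 2(iii). Assume that this is not so. Choose $\eta_j>0$ with $R(j,\eta_j)/R_j\to1$. By Lemma 2, $\eta_j\to0$ and $j\eta_j^d\to\infty$. Lemma 1 then gives

$$T_n:=\sqrt n\,R_n\sim\Psi(\sqrt n\,b_{\eta_n},\sigma_{\eta_n}),\qquad T_n\to\infty,\qquad T_n=o(\sqrt n).\tag{10}$$

Let $a=\sqrt{C^2-1}$. For real $u>0$ and $y=\sqrt u$, let $h(u)$ be the first of $\eta_1,\eta_2,\ldots$ that minimizes

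$$a\sigma_h+y\gamma_h(y).\tag{11}$$

Write $\sigma(u)=\sigma_{h(u)}$, and let $B(u),H(u)$ describe the tangent to $\gamma_{h(u)}$ at $y$. For $u\le n+1$, comparison with $\eta_n$ shows that the minimum of (11) is at most $cT_n$. Hence

$$\sigma(u)\le cT_n,\qquad B(u)+H(u)y\le cT_n/y\qquad(u\le n+1).\tag{12}$$

To pass to integer times, let $U_i$ be independent and uniform on $(i,i+1)$. Put $h_i=h(U_i)$ and $y_i=\sqrt{U_i}$. The expectations of the four sums in (8) are the corresponding integrals over $1<u<n+1$. By (12), Hoeffding's inequality and the Borel–Cantelli lemma, with probability one $\Sigma^2$ is eventually within $T_n^2n^{3/4}$ of its expectation, and $I,F,D$ are eventually within $T_nn^{1/4}$ of theirs. We fix one realization with this property, so that $\{h_i\}$ is nonrandom.

Now apply Lemma 3 with $t=n+1$, and use its $\lambda\in[0.8,1.04]$ in (9). We obtain

$$\Psi\Big(\sum_{i\le n}b_{h_i},\Sigma\Big)\le C\,\Psi\big((n+1)b_{\eta_n},\sqrt{n+1}\,\sigma_{\eta_n}\big)+o(\sqrt n\,T_n)=(C+o(1))\,nR_n.$$

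The $h_i$ are bounded, and $h_i^{-d}\le cT_n^2$ for $i\le n$ by (12). So Lemma 1 applies with $A=cT_n^2$, and the left side equals $nJ_n+o(nR_n)$. ∎

*Remark 1. (The bandwidth rule.)* Minimizing (11) means minimizing the approximate error of (2) after subtracting the fraction $1-a\approx0.184$ of its purely stochastic term $\sigma_h/\sqrt u$. This favors smaller bandwidths, in anticipation of later sample sizes.

**THEOREM 4.** *Let $K$ be an even kernel satisfying A(ii). Suppose that its Fourier transform is 1 for $|\zeta|\le1$ and 0 for $|\zeta|\ge2$, and that $0\le\hat K(\zeta)\le\min(1,\theta^2|\zeta|^{-d})$ for some $\theta\ge1$. Then there is a density with finite moments of all orders such that, for every sequence $\{h_n\}$,*

$$\limsup J_n/R_n\ge C/\theta.$$

For $d=1$, the kernel

$$K(x)=\frac{\cos x-\cos2x}{\pi x^2},\qquad\hat K(\zeta)=\min\big(1,(2-|\zeta|)_+\big),\tag{13}$$

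allows $\theta=1$, so the supremum in (3) is attained. In any dimension, every $\theta>1$ is allowed by a smooth $\hat K$ that vanishes outside a ball of radius slightly above 1. Thus Theorems 3 and 4 prove (3).

*Proof of Theorem 4.* Let $\phi$ be a Schwartz density whose Fourier transform vanishes outside the unit ball. Let $p_k$ be proportional to $1/k!$ with $\sum_{k\ge1}p_k=1$. Starting from $\omega_0=1$, define

$$\tau_k=2\omega_{k-1},\qquad\phi_k(x)=p_k\tau_k^d\phi(\tau_kx),\qquad\ell_k=\phi_k+\sum_{j<k}\phi_j\,(1+\cos\omega_jx_1),$$

and then choose $\omega_k\ge2k\tau_k$ so large that $\|\partial\ell_k/\partial x_1\|\le p_k\omega_k/k$. The function

$$f=\sum_k\phi_k\,(1+\cos\omega_kx_1)$$

is a density with all moments finite. The spectrum of $\ell_k$ lies in $|\zeta|\le\tau_k$. Limits below are taken as $k\to\infty$. Put

$$\kappa(\xi)=\hat K(\xi,0,\ldots,0),\qquad\beta_k=2p_k/\pi,\qquad n_k=\sigma_{1/\omega_k}^2/\beta_k^2.$$

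*The bias.* Uniformly in $h>0$, with an error measured in $L_1$,

$$b_h=(K_h*\ell_k-\ell_k)-(1-\kappa(h\omega_k))\,\phi_k\cos\omega_kx_1+o(p_k).\tag{14}$$

Indeed, the terms of $f$ with index above $k$ have mass $o(p_k)$. If $h\omega_k\ge4$, both $K_h*(\phi_k\cos\omega_kx_1)$ and $\kappa(h\omega_k)\phi_k\cos\omega_kx_1$ vanish. If $h\omega_k<4$, their distance is at most $\int|K(z)|\,\|\phi_k(\cdot-hz)-\phi_k\|\,dz=o(p_k)$.

Let $Q_k$ be the cube of side $\tau_k^{-1/2}$ centered at 0. The integrals of $\phi_k|\cos\omega_kx_1|$ over $Q_k$ and over $\mathbb R^d$ are both asymptotic to $\beta_k$. Integrate (14) over $Q_k$ against the sign of $\cos\omega_kx_1$. Partial integration in $x_1$ bounds the contribution of the first term by $c\|\partial\ell_k/\partial x_1\|/\omega_k=o(p_k)$. Fix $t>0$ and let $n=\lfloor tn_k\rfloor$. For arbitrary $h_1,\ldots,h_n$ we get

$$\int_{Q_k}\Big|\sum_{i\le n}b_{h_i}\Big|\ge(\Delta_k(t)-o(1))\,n_k\beta_k,\qquad\Delta_k(t)=\frac1{n_k}\sum_{i\le n}(1-\kappa(h_i\omega_k)).\tag{15}$$

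*The estimate (2).* Since $n_k/\omega_k^d\to\infty$, Lemma 1 applies with $A=(\omega_k/\delta)^d$ for any fixed $\delta>0$. Its error term is then $o(n_k\beta_k)$. For $h=\xi/\omega_k$ with $\xi$ fixed, the first term of (14) is eventually zero. Hence

$$nR(n,h)\le\big(t(1-\kappa(\xi))+\sqrt{t\xi^{-d}}+o(1)\big)n_k\beta_k.$$

Taking $\xi=1$, or letting $\xi\to\infty$, we see that

$$nR_n\le(\min(t,\sqrt t)+o(1))\,n_k\beta_k.\tag{16}$$

*The estimate (1).* Let $h_1,\ldots,h_n$, possibly depending on $k$, be such that $nJ_n=O(n_k\beta_k)$. We claim that

$$\theta\,nJ_n\ge\Big(\Delta_k(t)+\sqrt{t-\Delta_k(t)}-o(1)\Big)n_k\beta_k.\tag{17}$$

Put $\xi_i=h_i\omega_k$ and $Z_i=K_{h_i}(\cdot-X_i)-K_{h_i}*f$. Suppose that $m$ of the $\xi_i$ are below $\delta$. By Jensen's inequality, the sum of the corresponding $Z_i$ has expected norm at most $2nJ_n$. For $h=2\delta/\omega_k$ we have $K_h*K_{h_i}=K_h$ at these indices. Convolving the sum with $K_h$ and using Lemma 1 gives

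$$\sqrt m\,\sigma_h\le2\|K\|\,nJ_n+o(n_k\beta_k).$$

So $m\le c\delta^dn_k$ for large $k$, with $c$ independent of $\delta$.

Next use Jensen's inequality to discard all $Z_i$ except those with $\delta\le\xi_i\le2$. By Lemma 1, $nJ_n\ge\Psi(\sum_{i\le n}b_{h_i},\sigma)-o(n_k\beta_k)$, where

$$\frac{\sigma^2}{(n_k\beta_k)^2}=\frac1{n_k}\sum_{\delta\le\xi_i\le2}\xi_i^{-d}\ge\theta^{-2}\big(t-\Delta_k(t)-c\delta^d-o(1)\big).$$

Because $\int_{Q_k}\psi\to0$, we have $\Psi(v,\sigma)\ge\int_{Q_k}|v|+(1-o(1))\sigma$. As $\delta$ is arbitrary, (15) now gives (17).

*Conclusion.* Fix a sequence with $C'=\limsup J_n/R_n<\infty$. Along a subsequence, $\Delta_k$ converges locally uniformly to a continuous nondecreasing function $\Delta$ with $\Delta(0)=0$. By (16) and (17),

$$\Delta(t)+\sqrt{t-\Delta(t)}\le\theta C'\min(t,\sqrt t)\qquad(t>0).\tag{18}$$

In particular $t-\Delta(t)$, which is continuous and nondecreasing, runs from 0 to $\infty$.

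Suppose that $\theta C'<C$. At a time when $t-\Delta=1/(4C^2)$, (18) gives $\Delta+1/(2C)<C\Delta+1/(4C)$. By (4), this means that

$$\Delta>\frac1{4C(C-1)}=C^2-1.$$

At a later time when $t-\Delta=1$, (18) gives $\Delta+1<C\sqrt{\Delta+1}$, that is, $\Delta<C^2-1$. This contradicts the monotonicity of $\Delta$. ∎

*Remark 2. (Square error and $L_1$ error.)* Theorem 1 has no counterpart in $L_1$. For the kernel (13) and the density above, no sequence satisfies $J_n\le(1+o(1))R_{\lfloor n/M\rfloor}$, however large the constant $M$. Otherwise (18) would hold with $\min(t,\sqrt{Mt})$ on the right, and this fails at a time when $0<t-\Delta(t)<1$.

*Remark 3. (Other classes.)* Without Condition A, we have shown only that the supremum in (3) lies between $C$ and 12. The kernels of Theorem 4 take negative values, so the best constant for nonnegative kernels may be smaller than $C$.

## 3. A Note on the Parzen–Rosenblatt Bandwidths.

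The most obvious way to run (1) is with bandwidths that are right for (2). We assume here that $b_h\ne0$ for all $h$. This is automatic when $K$ is nonnegative or has compact support, since $\hat K$ cannot then equal 1 throughout a neighborhood of 0.

**THEOREM 5.** *Let Condition A hold, let $b_h\ne0$ for all $h$, and let $R(n,h_n)/R_n\to1$. Then*

$$\limsup J_n/R_n\le\sqrt2.$$

*For the kernel (13) and the density of Theorem 4, equality holds for every such sequence.*

*Proof of Theorem 5.* As before, (10) holds with $\eta_n=h_n$. Use the notation (8) with $y_i=\sqrt i$, and put

$$W(u)=\min_j\Psi(ub_{h_j},\sqrt u\,\sigma_j).$$

Then $W(u)/\sqrt u$ is nondecreasing and $W(u)/u$ is nonincreasing. By (10), $W(n)\le(1+o(1))nR_n$. The minimizing $j$ therefore has $\sigma_j\le cT_n$, and Lemma 1 applied to $h_j$ shows that $W(n)\sim nR_n$.

The function $P_i(u)=\sigma_i\sqrt u+B_iu+H_iu^{3/2}$ majorizes $W$, and $P_i(i)=(1+\delta_i)W(i)$ with $\delta_i\to0$. For $0<\rho<1$ we have $P_i'\ge\sqrt\rho\,P_i'(i)$ on $[\rho i,i]$. Hence

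$$\sqrt\rho\,(1-\rho)\sum_{i\le n}P_i'(i)\le\sum_{i\le n}\frac{(1+\delta_i)W(i)-W(\rho i)}i\le\int_{\rho n}^n\frac{W(u)}u\,du+o(W(n)).$$

The integral is at most $W(n)\log(1/\rho)$. Letting $\rho\to1$, we get

$$I+D=\sum_{i\le n}P_i'(i)\le(1+o(1))nR_n.$$

Let $M=\max_{i\le n}\sigma_i$, so that $M\le(1+o(1))T_n$ and $I\le M\sqrt n$. Apply inequality (22) of the Appendix, rescaled to $(0,n+1)$, to the function equal to $\sigma_i$ on $(i,i+1)$ and to 0 on $(0,1)$. Since $\sqrt{1-\alpha^2}-(1-\alpha)\le\sqrt2-1$, it gives $\Sigma-I\le(\sqrt2-1)M\sqrt{n+1}$. Also $\frac13<\sqrt2-1$. By Lemma 1 and (9) with $\lambda=1$,

$$nJ_n\le(I+D)+\max(\Sigma-I,I/3)+o(nR_n)\le(\sqrt2+o(1))nR_n.$$

Now take the example, in which $b_h\ne0$ for all $h$ by (15). Fix $0<t<1$, let $n=\lfloor tn_k\rfloor$, and write $\kappa=\kappa(h_n\omega_k)$. Applying (16) and (17) to $n$ bandwidths all equal to $h_n$ gives

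$$t(1-\kappa)+\sqrt{t\kappa}\le t+o(1).$$

Thus $\kappa\to0$. By dominated convergence $\Delta(1)=1$, so $1\le\Delta(2)\le2$. The left side of (18) is then at least 2 at $t=2$, and $C'\ge\sqrt2$. ∎

## APPENDIX

**LEMMA 1.** *Let Condition A hold, fix $h_0<\infty$, and let $A\to\infty$ and $A/n\to0$. Then, uniformly over $m\le n$, $v\in L_1$ and $h_1,\ldots,h_m\in[A^{-1/d},h_0]$,*

$$E\Big\|v+\sum_{i\le m}\big(K_{h_i}(\cdot-X_i)-K_{h_i}*f\big)\Big\|=\Psi\Big(v,\big(\textstyle\sum_{i\le m}\sigma_{h_i}^2\big)^{1/2}\Big)+o(\sqrt{nA}).$$

*Proof.* Let $V_h(x)=\operatorname{Var}K_h(x-X_1)$, and put

$$s^2(x)=\sum V_{h_i}(x),\qquad s_0^2(x)=\|K\|_2^2f(x)\sum h_i^{-d}=\psi^2(x)\sum\sigma_{h_i}^2.$$

We first show that

$$\|s-s_0\|=o(\sqrt{nA}).\tag{19}$$

We have $h^dV_h=(K^2)_h*f-h^d(K_h*f)^2$. As $h\to0$, the first term tends to $\|K\|_2^2f$ in $L_1$. The second tends to 0 in $L_1$, because $h^d\sup|K_h*f|\to0$ and $\|K_h*f\|\le\|K\|$. Hence, for each unit cube $Q$,

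$$e_h(Q):=\int_Q\big|h^dV_h-\|K\|_2^2f\big|\to0\qquad(h\to0).$$

For $h\le h_0$, A(ii) gives

$$e_h(Q)\le e(Q):=c\sum_{Q'}(1+\operatorname{dist}(Q,Q'))^{-2d-2\epsilon}\int_{Q'}f,$$

and $\sum_Q\sqrt{e(Q)}<\infty$ by A(i). Using $|s-s_0|\le|s^2-s_0^2|^{1/2}$ and the Cauchy–Schwarz inequality on each cube,

$$\frac{\|s-s_0\|}{\sqrt{nA}}\le\sum_Q\ \sup_{A^{-1/d}\le h\le h_0}\Big(\frac{e_h(Q)}{Ah^d}\Big)^{1/2}.$$

Each term is at most $\sqrt{e(Q)}$ and tends to 0 as $A\to\infty$. This proves (19).

The mean central limit theorem [5] states that for independent centered $Y_i$ with total variance $s^2>0$, and any function $\chi$ with Lipschitz constant 1,

$$\Big|E\chi\Big(\sum Y_i\Big)-E\chi(sN)\Big|\le s^{-2}\sum E|Y_i|^3.\tag{20}$$

At each $x$ our summands are bounded by $cA$. So the left side of (20), with $\chi=|v(x)+\cdot|$, is at most $\min(cA,2s(x))$. The total error is therefore at most

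$$3\|s-s_0\|+c\sqrt{nA}\int\min\big(\sqrt{A/n},\sqrt f\big).$$

This is $o(\sqrt{nA})$, since $\int\sqrt f<\infty$ by A(i). ∎

**LEMMA 2.** *Let Condition A hold.*

*(i) $R_n\to0$.*

*(ii) If $R(n,h_n)\to0$, then $nh_n^d\to\infty$, the $h_n$ are bounded, and $b_h=0$ at each positive limit point $h$ of $\{h_n\}$.*

*(iii) If $b_h=0$ for some $h$, then $R(n,h_*)/R_n\to1$ for some fixed $h_*$.*

*Proof.* Part (i) follows from Lemma 1 with $h^d=n^{-1/2}$, because $\|b_h\|\to0$ as $h\to0$.

For (ii), note that $\|b_h\|\le R(n,h)$, and that $\|b_h\|$ is continuous in $h$ with lower limit at least 1 at infinity. This gives the last two assertions. Suppose that $nh^d$ is bounded along a subsequence, where $h=h_n$. Choose $\delta>0$ so that $\{|K|>2\delta\}$ has positive measure, and let

$$Y_i=K((x-X_i)/h)-K((x-X_i')/h),$$

where the $X_i'$ form an independent sample. At a Lebesgue point with $f(x)>0$, eventually $P\{|Y_i|>\delta\}\ge cf(x)h^d$. As the $Y_i$ are independent and symmetric,

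$$2E|g_{n,h}(x)-f(x)|\ge\frac{E|\sum Y_i|}{nh^d}\ge\frac{E\max|Y_i|}{nh^d}\ge\delta\,\frac{1-e^{-cf(x)nh^d}}{nh^d}.$$

The right side stays away from 0. By Fatou's lemma this contradicts $R(n,h_n)\to0$.

For (iii), put $\Lambda(h)=\int\sqrt{2V_h/\pi}$, which is finite by the proof of Lemma 1. If $b_h=0$, then $\sqrt n\,R(n,h)\to\Lambda(h)$ by (20) and dominated convergence. In particular $\sqrt n\,R_n$ is bounded.

Take $h_n$ with $R(n,h_n)\sim R_n$. Pass to a subsequence along which $\sqrt n\,R_n$ tends to its lower limit and $h_n\to h_*$. If $h_*=0$, Lemma 1 would give $\sqrt n\,R_n\ge(1-o(1))\sigma_{h_n}\to\infty$. So $h_*>0$, $b_{h_*}=0$, and $V_{h_n}\to V_{h_*}$ in $L_1$. By (20),

$$\sqrt n\,E|g_{n,h_n}(x)-f(x)|\ge\sqrt{2V_{h_n}(x)/\pi}-c/\sqrt n.$$

Fatou's lemma now gives $\liminf\sqrt n\,R_n\ge\Lambda(h_*)$, which proves (iii). ∎

The last lemma contains the main step of Theorem 3. Put $a=\sqrt{C^2-1}=0.8161\ldots$ and $q=2C-1=1.5815\ldots$. By (4), $q^2-1=a^{-2}$.

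**LEMMA 3.** *Let $0<\sigma_j\to\infty$, and let the functions $\gamma_j$ be nonnegative, nondecreasing, concave and differentiable on $(0,\infty)$. For $u>0$ and $y=\sqrt u$, let $j(u)$ be the first index that minimizes $a\sigma_j+y\gamma_j(y)$. Put $\sigma=\sigma_{j(u)}$, and let $B,H$ describe the tangent (7) to $\gamma_{j(u)}$ at $y$. For $t>0$ set*

$$\Sigma^2=\int_0^t\sigma^2du,\qquad I=\int_0^t\frac\sigma{2y}\,du,\qquad F=\int_0^t\tfrac32Hy\,du,\qquad D=F+\int_0^tB\,du.$$

*Then there is a $\lambda\in[0.8,1.04]$, depending only on $\Sigma/I$, such that*

$$\max\Big(\Sigma,\frac{4I}{3\lambda}\Big)+D+(\lambda-1)F\le C\min_j\big(\sqrt t\,\sigma_j+t\gamma_j(\sqrt t)\big).\tag{21}$$

*Proof.* Replacing $\gamma_j(y)$ by $\sqrt t\,\gamma_j(\sqrt t\,y)$, we may take $t=1$. Fix any index $*$ and any $\beta>\gamma_*(1)$. It suffices to bound the left side of (21) by $C(\sigma_*+\beta)$. Dividing all $\sigma_j$ and $\gamma_j$ by $\beta$, we may take $\beta=1$. Integrals are over $(0,1)$ unless indicated, and $du=2y\,dy$.

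*Step 1. Splitting at the level $\sigma_*$.* Let $z_j=a(\sigma_j-\sigma_*)_+$ and $z=z_{j(u)}$, and define

$$w(y)=\min_j\big(a\sigma_j+y\gamma_j(y)\big),\qquad v(y)=\min_j\big(z_j+y\gamma_j(y)\big).$$

On $[0,1]$ both are minima of finitely many Lipschitz functions. Wherever $w$ is differentiable, $w'=B+2Hy$. Hence $d(yw)/du=a\sigma/(2y)+B+\frac32Hy$ almost everywhere, and $D=w(1)-aI$. Clearly $w\le a\sigma_*+v$.

With $\sigma^-=\min(\sigma,\sigma_*)$, put

$$\Sigma_0^2=\int(\sigma^-)^2du,\qquad I_0=\int\sigma^-dy,\qquad D_0=a(\sigma_*-I_0),$$

$$\Sigma_1^2=a^{-2}\int z^2du,\qquad I_1=a^{-1}\int z\,dy,\qquad D_1=v(1)-aI_1.$$

Then $\Sigma\le\Sigma_0+\Sigma_1$, $I=I_0+I_1$ and $D\le D_0+D_1$.

We have $\Sigma_0^2\le\sigma_*\int2y\sigma^-dy$. For a given $I_0$, the last integral is largest when $\sigma^-$ equals $\sigma_*$ on an interval ending at 1 and vanishes elsewhere. So, for some $\alpha\in[0,1]$,

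$$I_0=\sigma_*(1-\alpha),\qquad\Sigma_0\le\sigma_*\sqrt{1-\alpha^2},\tag{22}$$

and $D_0=a\sigma_*\alpha$.

*Step 2. Two linear bounds.* The function $v$ is nondecreasing, and $0\le v(y)\le y$ by comparison with the index $*$. By (7), $v$ is an infimum of functions $c_0+c_1\sqrt u+c_2u$ with nonnegative coefficients. It is therefore concave in $u$. Consequently $2v-yv'$, which is twice the intercept of its tangent in the variable $u$, is nonnegative and nondecreasing. We ignore the null set where $v'$ does not exist.

Where $z>0$, the index $j(u)$ also attains the minimum defining $v$, because $w\le a\sigma_*+v$. At such points,

$$v=z+By+Hy^2,\qquad2v-yv'=2z+By,\qquad v-yv'=z-Hy^2.\tag{23}$$

Thus $2z\le2v-yv'$ throughout. Integration gives $2aI_1\le3\int v\,dy-v(1)\le\frac32-v(1)$. Together with $v(1)\le1$, this yields

$$D_1+aI_1\le1,\qquad D_1+3aI_1\le\tfrac32.\tag{24}$$

*Step 3. A sharp bound.* We show that

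$$\Sigma_1+D_1-F/5\le C.\tag{25}$$

Put $L=qz^2-z/(2y)-0.3Hy$. Since $\Sigma_1\le q\int z^2du+1/(4qa^2)$, the left side of (25) is at most $(q^2-1)/(4q)+v(1)+\int L\,du$. As $C=(q+1)/2$, it is enough to prove that

$$v(1)+\int L\,du\le\frac{(q+1)^2}{4q}.\tag{26}$$

This is clear if $L$ is never positive. Otherwise let $y_0$ be the infimum of the points where $L>0$. At such points $y\ge v\ge z>1/(2qy)$. Hence $y_0>0$, and $2qyv\ge1$ on $(y_0,1)$.

We claim that $S:=v-yv'\ge0$ on $(y_0,1)$. If not, there are $y<s$ with $L(y)>0$ and $S(s)<0$. Take $z,B,H$ at $y$. By (23), the monotonicity of $2v-yv'$, and (7),

$$2z+By\le v(s)+S(s)<v(1)\le\min(1,\ z+B+H).$$

It follows that $1/(2qy)<z<1/2$, whence $y>1/q$. It also follows that $Hy\ge zy-(1-2z)(1-y)$. Therefore

$$L(y)\le qz^2-\frac z{2y}-0.3\big(zy-(1-2z)(1-y)\big).$$

The right side is convex in $z$. At $z=1/2$ it equals $(q-1/y-0.6y)/4\le(q-1.6)/4<0$. At $z=1/(2qy)$ it is at most $-0.3\big(1/(2q)-(1-1/q)^2\big)<0$. So $L(y)<0$, a contradiction, and the claim is proved.

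Consider a point of $(y_0,1)$ with $z>0$. By (23) and the claim, $Hy^2\le z$. Hence $Hy^2\le v/2\le1/2$ and $vS\ge z^2-H^2y^4$. Since $q/2<0.8$,

$$L\le S\Big(qv-\frac1{2y}\Big)+Hy\,(qHy^3-0.8)\le S\Big(qv-\frac1{2y}\Big).$$

The last expression also bounds $L$ where $z=0$, because it is nonnegative.

Let $r=v/y$ and $v_1=v(1)$. Then $S=-y^2r'$, so $r$ is nonincreasing on $(y_0,1)$ and runs from some $r_0\le1$ to $v_1$. Also $y=v/r\le v_1/r$. Thus

$$\int L\,du\le\int_{y_0}^1(2qy^2r-1)\,y^2\,(-r')\,dy\le\int_{v_1}^{r_0}\Big(\frac{2qv_1^2}r-1\Big)\frac{v_1^2}{r^2}\,dr=qv_1^2-q\delta^2+\delta-v_1,$$

where $\delta=v_1^2/r_0\ge v_1^2$. The left side of (26) is therefore at most $(q+1)\delta-q\delta^2\le(q+1)^2/(4q)$. This proves (25).

*Step 4. The choice of $\lambda$.* Select $k,\mu,\nu$ from the following table according to the value of $\Sigma/I$, and put $\lambda=1+\nu-(1-\mu)/5$. The numbers $C_0,C_1$ are defined below.

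| $\Sigma/I$ | $k$ | $\mu$ | $\nu$ | $\lambda$ | $C_0\le$ | $C_1\le$ |
|---|---|---|---|---|---|---|
| $[5/3,\infty)$ | any | 0 | 0 | 0.80 | $C$ | $C$ |
| $[1.5,\ 5/3)$ | 5/3 | 0.40 | 0.01 | 0.89 | 1.288 | 1.287 |
| $[1.4,\ 1.5)$ | 1.5 | 0.55 | 0.05 | 0.96 | 1.277 | 1.284 |
| $[1.29,\ 1.4)$ | 1.4 | 0.70 | 0.10 | 1.04 | 1.280 | 1.288 |
| $(0,\ 1.29)$ | 1.29 | 1 | 0.04 | 1.04 | 1.290 | 1.176 |

In every row, $\max(\Sigma,4I/(3\lambda))\le(1-\mu)\Sigma+\mu kI$. Since $F\le D$, the left side of (21) is at most

$$(1-\mu)\Sigma+\mu kI+(1+\nu)D-(1-\mu)F/5.$$

By Step 1, this is at most $E_0+E_1$, where

$$E_0=(1-\mu)\Sigma_0+\mu kI_0+(1+\nu)D_0,$$

$$E_1=(1-\mu)(\Sigma_1+D_1-F/5)+(\mu+\nu)D_1+\mu kI_1.$$

By (22) and the Cauchy–Schwarz inequality, $E_0\le C_0\sigma_*$ with

$$C_0=\mu k+\Big((1-\mu)^2+\big((1+\nu)a-\mu k\big)_+^2\Big)^{1/2}.$$

In every row, $\mu+\nu\le\mu k/a\le3(\mu+\nu)$. So the last two terms of $E_1$ form a nonnegative combination of the left sides in (24). With (25), this gives

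$$E_1\le C_1=(1-\mu)C+\tfrac34(\mu+\nu)+\frac{\mu k}{4a}.$$

The last two columns of the table show that $C_0,C_1\le C$. Hence $E_0+E_1\le C(\sigma_*+1)$, as required. ∎
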